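# Stochastic Complexity of a Restricted Boltzmann Machine with Unbounded Weights: A Phase Transition in the Tail of the Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

For a restricted Boltzmann machine with $M$ observable units, $N<M$ hidden units and a uniform true distribution, the singularity at the origin is known to give the learning coefficient $MN/4$. We ask whether this singularity still governs Bayesian estimation when the weights are unbounded. For a prior that decays like $\exp(-2\alpha\sum|a_{ij}|)$, we prove that the coefficient is
$$\min\{MN/4,\ (\alpha N+M-1)/2\}.$$
When the second value is the smaller, the posterior escapes to infinity and all hidden units become copies of a single observable unit. We also obtain the exact coefficient for generic true machines with sufficiently many observable units. The proofs use convexity to estimate singular values uniformly over the parameter space.

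**Keywords:** Boltzmann machine, non-regular learning machine, learning coefficient, noncompact parameter space, phase transition

## 1. Introduction

A learning machine with hidden units can represent one distribution by many parameters. In Bayesian estimation, the geometry of these parameters determines the learning coefficient $\lambda$, the leading coefficient of the stochastic complexity. On a compact parameter space, $\lambda$ is determined by the worst singularity of the true parameter set, and it is the same for all smooth positive priors (Watanabe, 2001, 2009). The weights of a Boltzmann machine, however, range over a noncompact space.

For example, take a hidden unit with weight $u$ on the observable unit $x_1\in\{1,-1\}$ and weights $w$ on $x'=(x_2,\dots,x_M)$. Its contribution to the log probability is
$$\log\cosh(ux_1+w\cdot x')=u-\log2+x_1\,w\cdot x'+\log\left(1+e^{-2u-2x_1w\cdot x'}\right).\tag{1}$$
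As $u\to\infty$, the unit copies $x_1$ and its contribution becomes linear in $w$. Any number of such units cancel as soon as their vectors $w$ sum to zero. This takes only $M-1$ equations, whatever the number of units. The machine can therefore approach the uniform distribution with no small weights at all, provided that the prior allows one large weight for each hidden unit.

In this paper, we determine when this mechanism dominates the singularity at the origin, and we prove that nothing else does better (Theorem 2). We extend the result to generic true machines (Theorem 3), and we treat Student and Gaussian priors (Theorem 4).

Yamazaki and Watanabe (2005) gave upper bounds for the coefficient of this model. Aoyagi (2010) obtained exact values in a small neighborhood of a true parameter, including $MN/4$ at the origin for $M>N$. Aoyagi (2013) described the ideal that governs such coefficients. The quadratic equations that appear at the origin also arise in factor analysis (Drton et al., 2025). These works study singularities at finite parameters.

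Two ideas behind our question have precedents. Le Roux and Bengio (2008) made a hidden unit almost inactive by giving it a large bias. In mixture models, vanishing mixing weights can determine the marginal likelihood (Rusakov and Geiger, 2005), and the prior on these weights decides whether redundant components are emptied (Rousseau and Mengersen, 2011). We know of no corresponding result for Boltzmann machines.

Section 2 recalls the Bayesian framework, and Section 3 reduces the problem to a volume estimate. Section 4 states the results, and Section 5 concludes. The theorems are proved in the appendices.

## 2. Stochastic Complexity and Generalization Error

Let $x^{(1)},\dots,x^{(n)}$ be independent samples from a true distribution $q$. For a model $p(x|a)$ with prior density $\psi$, put
$$K_n(a)=\frac1n\sum_{k=1}^n\log\frac{q(x^{(k)})}{p(x^{(k)}|a)},\qquad F(n)=-E_n\Big\{\log\int e^{-nK_n(a)}\psi(a)\,da\Big\},$$
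where $E_n$ averages over the samples. The posterior density is proportional to $e^{-nK_n}\psi$, and $F(n)$ is the average stochastic complexity.

We look for expansions
$$F(n)=\lambda\log n-(\theta-1)\log\log n+O(1).\tag{2}$$
The generalization error is $G(n)=F(n+1)-F(n)$. Thus Eq. (2) gives the cumulative generalization error, and if $nG(n)$ converges, its limit is $\lambda$.

Throughout, $C$, $c$ and $\delta$ are positive constants that may change from line to line. They depend only on the model, the prior and the true distribution. We write $s_+=\max\{s,0\}$ and $\psi(Z)=\int_Z\psi\,da$.

## 3. Restricted Boltzmann Machine

Let $M\ge2$, $N\ge1$, $x\in\{1,-1\}^M$ and $y\in\{1,-1\}^N$. The machine is $p(x,y|a)\propto\exp(\sum a_{ij}x_iy_j)$. If $a_j$ denotes the $j$th column of $a$, then
$$p(x|a)\propto e^{f_a(x)},\qquad f_a(x)=\sum_{j=1}^N\log\cosh(a_j\cdot x).$$
The true distribution is $q=p(\cdot|a^*)$, where $a^*\in\mathbb R^{M\times H}$ and $H<N$. The case $H=0$ is the uniform distribution.

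Put $\|a\|=\sum|a_{ij}|$. We say that a prior has *type* $\alpha>0$ if
$$c\,e^{-2\alpha\|a\|}\le\psi(a)\le C\,e^{-2\alpha\|a\|}.$$
Examples are independent Laplace weights and independent logistic weights. The uniform prior on the variables $b_{ij}=\tanh a_{ij}$ has type $1$.

Write $\operatorname{osc}f=\max f-\min f$, and set
$$\omega(a)=\operatorname{osc}(f_a-f_{a^*}),\qquad \mathcal E(\varepsilon)=\{a:\omega(a)\le\varepsilon\},\qquad V(\varepsilon)=\psi(\mathcal E(\varepsilon)).$$
The following standard reduction does not need compactness.

**Lemma 1** *(1) We have $F(n)\le-\log V(n^{-1/2})+1/8$.*

*(2) Let $\lambda>0$ and $k\ge0$. If $V(\varepsilon)\le C\varepsilon^{2\lambda}(\log1/\varepsilon)^k$ for small $\varepsilon$, then $F(n)\ge\lambda\log n-k\log\log n-O(1)$.*

(Proof) Hoeffding's lemma gives $E_nK_n(a)\le\omega(a)^2/8$. Restricting the integral to $\mathcal E(n^{-1/2})$ and applying Jensen's inequality proves (1).

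Let $\chi$ be $n$ times the Kullback distance from the empirical distribution to $q$. Comparison with the chi-square statistic gives $E_n\chi\le2^M$. Two applications of Pinsker's inequality give
$$nK_n(a)\ge\tfrac n4\|p(\cdot|a)-q\|_1^2-2\chi\ge cn\min\{1,\omega(a)^2\}-2\chi.$$
Hence, for every measurable $Z$,
$$\int_Ze^{-nK_n}\psi\,da\le e^{2\chi}\Big\{e^{-c\sqrt n}+\sum_{1\le m\le n^{1/4}}e^{-c(m-1)^2}\psi\big(Z\cap\mathcal E(m/\sqrt n)\big)\Big\}.\tag{3}$$
Taking $Z$ to be the whole space proves (2). Q.E.D.

## 4. Main Results

Set
$$\lambda_0=\frac{M\min\{N,M-1\}}4,\qquad\lambda_\infty=\frac{\alpha N+M-1}2.$$
The distance from $a$ to the matrices with one row of entries $\pm u$ and all other entries zero is
$$\Delta(a,u)=\min_i\sum_{j=1}^N\Big(\big||a_{ij}|-u\big|+\sum_{k\ne i}|a_{kj}|\Big).$$

**Theorem 2** *Let $q$ be uniform and let the prior have type $\alpha$.*

(Case 1): *If $\lambda_\infty<\lambda_0$, then $F(n)=\lambda_\infty\log n+O(1)$. Moreover, for every sequence $R_n\to\infty$, the posterior probability of*
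$$\Delta\big(a,\tfrac14\log n\big)\le R_n$$
*tends to $1$ in probability.*

(Case 2): *If $\lambda_\infty>\lambda_0$ and $M>N$, then Eq. (2) holds with*
$$\lambda=\frac{MN}4,\qquad\theta=\begin{cases}1,&M>N+1,\\ M,&M=N+1.\end{cases}$$
*The same holds for any prior that is bounded below near $0$ and bounded above by a multiple of such a prior. This includes Gaussian priors.*

(Case 3): *If $\lambda_\infty=\lambda_0$, then $F(n)=\lambda_0\log n+O(\log\log n)$.*

For $M>N$, the transition therefore occurs at
$$\alpha=\frac M2-\frac{M-1}N.$$
Above this value, the local values of Aoyagi (2010, Theorem 3) hold globally. Below it, the posterior selects one observable unit, and every hidden unit copies that unit or its negative, with error probability of order $n^{-1/2}$.

**Remark 1** Aoyagi (2010) studies $J(z)=\int\Psi^z\,db$ near a true parameter, where $\Psi$ is a constant multiple of $\sum_x(p(x|a)-q(x))^2$. Let $M>N$, let $q$ be uniform, and integrate over the whole cube $(-1,1)^{MN}$. Our volume estimates with $\alpha=1$ show that the abscissa of convergence is then
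$$-\min\Big\{\frac{MN}4,\ \frac{M+N-1}2\Big\}.$$
This differs from the local value exactly when $(M-2)(N-2)>2$. For $M=784$ and $N=500$, the local coefficient is $98000$ and the global one is $641.5$. The coefficient $(M+N-1)/2$ also holds for $M\le N\le(M-1)(M-2)/2$.

The redundant units of a machine with a nontrivial true distribution behave in the same way.

**Theorem 3** *Let $1\le H<N$ and let the prior have type $\alpha$. For every $M\ge2$ and every $a^*\in\mathbb R^{M\times H}$,*
$$F(n)\le\frac{MH+\alpha(N-H)+M-1}2\log n+O(1).$$
*If $M\ge10H2^N+\alpha N$, then for Lebesgue almost every $a^*$,*
$$F(n)=\Big(\frac{MH}2+\min\Big\{\frac{M(N-H)}4,\ \frac{\alpha(N-H)+M-1}2\Big\}\Big)\log n+O(\log\log n).$$
*The error is $O(1)$ when the two terms in the minimum differ.*

We finally consider heavier and lighter tails.

**Theorem 4** *Let $q$ be uniform and let $N\ge2$.*

*(1) If the weights have independent Student $t$ priors, then*
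$$F(n)=\frac{M-1}2\log n+O(\log\log n).$$

*(2) If the weights have independent standard normal priors, then for all $n\ge1$,*
$$F(n)\le\frac{M-1}2\log n+\frac N2\Big(\frac{\log n}4+\frac{\log2N}2+3\Big)^2+MN\log(6MN).$$

In (1), the coefficient does not depend on the number of hidden units. To interpret (2), fix $N\ge3$, take $n=\lceil e^M\rceil$ and let $M\to\infty$. Then
$$F(n)\le\Big(\frac2N+\frac18+o(1)\Big)\frac{MN}4\log n.$$
So although $MN/4$ is the correct limit for this prior, $e^M$ samples are not enough to reach it.

Theorems 2 and 4 are proved in Appendix B, and Theorem 3 in Appendix C.

## 5. Conclusion

The learning coefficient of a restricted Boltzmann machine depends on the prior, even among priors that are smooth and positive everywhere. A redundant unit costs $M/4$ near the origin. At infinity it costs $\alpha/2$, after a shared cost of $(M-1)/2$. Model selection criteria and Markov chain Monte Carlo tests that use local coefficients should therefore take the tail of the prior into account.

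Three questions remain open. When $N\ge M$ and $\lambda_\infty>\lambda_0$, our estimates only place the coefficient between these two numbers. At the transition, we have not determined the $\log\log n$ term. Finally, we do not know how far the condition on $M$ in Theorem 3 can be relaxed.

## Appendix A. Preliminary Lemmas

The derivative of $f_a$ with respect to $a$ is
$$(T_av)(x)=\sum_{i,j}v_{ij}x_i\tanh(a_j\cdot x).$$
We regard $T_a$ as a map into the Euclidean space of functions modulo constants, on which osc is an equivalent norm. For a positive array $\beta$, write $\beta v=(\beta_{ij}v_{ij})$.

If a linear map $T$ has singular values $s_1\ge s_2\ge\cdots$, padded with zeros, put
$$\tau_m(T)=\log\max\{1,s_m\},\qquad\Gamma(T)=\sum_m\tau_m(T).$$
The first lemma is an argument of a kind familiar in tame geometry (Yomdin and Comte, 2004).

**Lemma 5** *If a measurable set $Z\subset\mathcal E(\varepsilon)$ lies in a coordinate box with side lengths $\beta_{ij}$, then*
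$$\operatorname{vol}Z\le C\Big(\prod\beta_{ij}\Big)\sup_{a\in Z}e^{-\Gamma(\varepsilon^{-1}T_a\beta)}.$$
*The constant is independent of the box and of $\varepsilon$.*

(Proof) Rescale the box to the unit cube, and use the target coordinates $\varepsilon^{-1}(f_a(x)-f_a(1,\dots,1))$. The image of $Z$ lies in a cube of side $2$.

Let $\Gamma_0$ be the infimum of $\Gamma$ on $Z$. By the Cauchy–Binet formula, at each point of $Z$ some Jacobian minor has absolute value at least $ce^{\Gamma_0}$. Here we allow the empty minor, whose value is $1$. Partition $Z$ according to this minor.

For a minor of size $k$, fix the other variables and consider the resulting map into $\mathbb R^k$. Its fibers are defined by polynomial equations of bounded degree in the $e^{a_{ij}}$. By Bézout's theorem, each fiber has at most $C$ nondegenerate points. The area formula now bounds the volume of each slice by $Ce^{-\Gamma_0}$, and Fubini's theorem finishes the proof. Q.E.D.

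**Lemma 6** *Let $L\ge2$, and let $d_1,\dots,d_M$ be functions on $\{1,-1\}^M$. Suppose that the sign of $d_k$, in $\{-1,0,1\}$, depends only on $x_k,\dots,x_M$. Suppose also that flipping $x_k$ reverses this sign and changes $|d_k|$ by a factor of at most $L$. Then*
$$\max_{k,x}|d_k(x)|\le L^C\operatorname{osc}\sum_kd_k.$$

(Proof) We use induction on $M$. Since $d_1$ changes sign, $\max|d_1|\le\operatorname{osc}d_1$. This settles $M=1$.

For each $(x_2,\dots,x_M)$, average over $x_1$ with weights that make the average of $d_1$ zero. Both weights can be taken to be at least $1/(1+L)$. The averaged functions $\bar d_2,\dots,\bar d_M$ satisfy $|d_k|\le(1+L)|\bar d_k|$, and so they satisfy the hypotheses with $L(1+L)$ in place of $L$.

Averaging does not increase the oscillation of the sum, so the induction hypothesis bounds $d_2,\dots,d_M$. Finally, $\operatorname{osc}d_1\le\operatorname{osc}\sum_kd_k+2\sum_{k\ge2}\max|d_k|$. Q.E.D.

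**Lemma 7** *Suppose that $|a_{kj}|=\max_i|a_{ij}|\ge1$. If $v$ is supported in column $j$ and $v_{kj}=0$, then $\operatorname{osc}T_av\ge\tanh(1)\|v\|$.*

(Proof) By symmetry, let $k=1$ and $a_j=(u,w)$ with $u\ge1$. On $x_1=1$, the function $T_av$ is $(v\cdot x')\tanh(u+w\cdot x')$.

Choosing signs successively, we find $x'$ with $|w\cdot x'|\le u$. At both $x'$ and $-x'$ the hyperbolic tangent is nonnegative. Thus $T_av$ takes a nonnegative and a nonpositive value, and $\operatorname{osc}T_av\ge\max|T_av|$.

There are two opposite points at which $|v\cdot x'|=\|v\|$, and at one of them $w\cdot x'\ge0$. Q.E.D.

**Lemma 8** *Let $q$ be uniform.*

*(1) Let $0<\varepsilon\le1$ and $u=\frac12\log(2N/\varepsilon)+1$. Then $\mathcal E(\varepsilon)$ contains a set of volume*
$$(MN)^{-(M-1)(N-1)}\Big(\frac{\varepsilon}{2M}\Big)^{M-1}$$
*on which $u\le a_{1j}\le u+1$ and $\sum_{i\ge2}|a_{ij}|\le1$ for all $j$. In particular, $V(\varepsilon)\ge c\varepsilon^{2\lambda_\infty}$ for a prior of type $\alpha$.*

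*(2) If $M>N$ and $\psi$ is bounded below near $0$, then $V(\varepsilon)\ge c\varepsilon^{MN/2}(\log1/\varepsilon)^{\theta-1}$ for small $\varepsilon$, with $\theta$ as in Theorem 2.*

(Proof) (1) Take $a_{1j}\in[u,u+1]$. For $i\ge2$, require $|a_{ij}|\le1/(2MN)$ for $j<N$, and $|\sum_ja_{ij}|\le\varepsilon/(4M)$. Now sum Eq. (1) over the columns. The terms linear in the weights $w$ have total oscillation at most $\varepsilon/2$, and each remainder lies in $[0,\varepsilon/(2N)]$.

(2) Let $r_i$ be the rows of $a$. Then
$$f_a(x)=\text{const}+\sum_{k<i}(r_i\cdot r_k)x_ix_k+O(\|a\|^4).$$
So $\mathcal E(C\varepsilon)$ contains every $a$ with $|r_i|\le\varepsilon^{1/4}$ and $|r_i\cdot r_k|\le\varepsilon$ for $k\neq i$. Taking all $|r_i|\le\varepsilon^{1/2}$ gives volume $c\varepsilon^{MN/2}$.

If $M=N+1$, put $\rho_M=\varepsilon^{1/2}$ and choose powers of $4$ with $\varepsilon^{1/4}\ge\rho_1\ge\dots\ge\rho_N\ge\rho_M$. Given rows with $|r_k|\le\rho_k$ for $k<i$, the pigeonhole principle gives
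$$\operatorname{vol}\{r:|r|\le\rho_i/4,\ |r\cdot r_k|\le\varepsilon\text{ for }k<i\}\ge c\rho_i^N\prod_{k<i}\frac{\varepsilon}{\rho_i\rho_k}.$$
Choose $r_i$ in this set. When $i\le N$, first translate the set by a vector of length $2\rho_i/3$ orthogonal to the earlier rows. The product of these volumes is at least $c\varepsilon^{MN/2}$. There are at least $c(\log1/\varepsilon)^N$ choices of the $\rho_i$, and they give disjoint sets. Q.E.D.

## Appendix B. Singular Value Analysis

**Proof of Theorem 2**

By Lemmas 1 and 8, the expansions of $F(n)$ require only upper bounds for $V(\varepsilon)$. Let $\ell=\log(1/\varepsilon)\ge2M$.

### B.1 Step 1: Division into Cells

For $a\in\mathcal E(\varepsilon)$, define
$$S_j=2\sum_i|a_{ij}|,\qquad\sigma_j=(\ell-S_j)_+,$$
$$Y_i=\max_j\Big(\ell+2\log\min\{1,|a_{ij}|\}-(S_j-4|a_{ij}|)_+\Big)_+,\qquad\beta_{ij}=e^{-(\sigma_j-Y_i)_+/2}.$$
Both $\sigma_j$ and $Y_i$ lie in $[0,\ell]$. If $Y_i<\sigma_j$, then $2\log\min\{1,|a_{ij}|\}\le Y_i-\sigma_j$. Therefore
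$$|a_{ij}|\le\beta_{ij}\quad\text{whenever }\beta_{ij}<1.\tag{4}$$

Let $\tau_m$ and $\Gamma$ refer to the map $\varepsilon^{-1}T_a\beta$, and put
$$B=\tfrac12\sum_{i,j}(\sigma_j-Y_i)_+,\qquad\Phi=\alpha\sum_jS_j+B+\Gamma.$$

A *cell* is a subset of $\mathcal E(\varepsilon)$ obtained by fixing the integer parts of all $a_{ij}$ and all $Y_i$. Each unit lattice cube contains at most $(\ell+1)^M$ cells. Within a cell, the $\beta_{ij}$ vary by bounded factors, and by (4) the cell lies in a box with sides comparable to them. Lemma 5 gives
$$\psi(Z)\le C\sup_Ze^{-\Phi}\quad\text{for each measurable subset $Z$ of a cell.}\tag{5}$$

It remains to estimate $\Phi$ pointwise. Say that column $j$ is *dominated* by row $i$ if $|a_{ij}|\ge1+\sum_{k\ne i}|a_{kj}|$. In that case $Y_i=\ell$.

At the point under consideration, number the rows so that $Y_1\ge\dots\ge Y_M$. We use the following conventions.

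- If a dominated column exists, let $j_0$ be one with the largest $S_j$, arrange that row $1$ dominates it, and set $L=2+\max_{i\ge2,\,j}|a_{ij}|$.
- Otherwise, set $L=2+\max_{i,j}|a_{ij}|$.

We write $P\succeq Q$ for $P\ge Q-C\log L$.

### B.2 Step 2: Singular Values

Put $h_i(x)=\sum_ja_{ij}\tanh(a_j\cdot x)$. Let $I$ be the interval between $u=a_j\cdot x$ and $u'=u-2x_ia_{ij}$, and set
$$D_{ij}(x)=\log\cosh u'-\log\cosh u-(u'-u)\tanh u=\int_I|s-u'|\operatorname{sech}^2s\,ds.$$
Flipping $x_i$ changes $f_a$ by at most $\varepsilon$, so
$$\Big|2x_ih_i(x)-\sum_jD_{ij}(x)\Big|\le\varepsilon.$$

Let $t=\max_I\operatorname{sech}^2$, which is unchanged when $x_i$ is flipped. The distance from $0$ to $I$ is at most $(S_j/2-2|a_{ij}|)_+$, so $t\ge e^{-(S_j-4|a_{ij}|)_+}$. On some subinterval of length $\min\{1,|a_{ij}|\}$ we have $\operatorname{sech}^2\ge e^{-2}t$. Hence
$$\tfrac12e^{-2}t\min\{1,a_{ij}^2\}\le D_{ij}(x)\le2ta_{ij}^2.$$

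If $Y_i\ge4$, it follows that $\sum_jD_{ij}\ge\frac12e^{-2}\varepsilon e^{Y_i}\ge2\varepsilon$. Then $x_ih_i$ lies between $\frac14\sum_jD_{ij}$ and $\frac34\sum_jD_{ij}$. Consequently
$$x_ih_i(x)\ge c\varepsilon e^{Y_i}\quad\text{for all }x,\tag{6}$$
and flipping $x_i$ changes $|h_i|$ by a factor of at most $C\max\{1,\max_ja_{ij}^2\}$.

For $k<i$, let $v^{ik}$ be the matrix whose only nonzero row is row $i$, equal to $\gamma_{ik}$ times row $k$ of $a$, where
$$\gamma_{ik}=e^{-(Y_k-Y_i)/2}.$$
If $j_0$ exists, we modify this definition for $k=1$. We take $\gamma_{i1}=\beta_{ij_0}$, give $v^{i1}$ the single nonzero entry $\operatorname{sign}(a_{1j_0})\gamma_{i1}$ in position $(i,j_0)$, and use $\operatorname{sign}(a_{1j_0})\tanh(a_{j_0}\cdot x)$ in place of $h_1$. The product of this function with $x_1$ lies in $[\tanh1,1]$, so it also satisfies (6).

In all cases $T_av^{ik}=\gamma_{ik}x_ih_k$. The entries of $\beta^{-1}v^{ik}$ are bounded by $L$. This is clear for the modified matrices, and for the others it follows from (4) and $\gamma_{ik}\beta_{kj}\le\beta_{ij}$.

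Put $\mu_{ik}=Y_k+\log\gamma_{ik}$, that is,
$$\mu_{ik}=\frac{Y_i+Y_k}2+\begin{cases}\frac12(\ell-\max\{\sigma_{j_0},Y_i\}),&\text{if $k=1$ and $j_0$ exists},\\0,&\text{otherwise.}\end{cases}$$
Take real coefficients $z_{ik}$ that vanish when $Y_k<4$. Lemma 6 applies to $d_k=h_k\sum_{i>k}z_{ik}\gamma_{ik}x_i$, with $CL^2$ in place of $L$. Together with (6), it gives
$$\operatorname{osc}\Big(\varepsilon^{-1}T_a\sum z_{ik}v^{ik}\Big)\ge L^{-C}\max|z_{ik}|e^{\mu_{ik}}.$$
The omitted pairs have $\mu_{ik}<4$. The min-max principle therefore yields
$$\tau_m\succeq\text{the $m$th largest of the }\mu_{ik},\qquad1\le m\le\tbinom M2.\tag{7}$$
In particular, $\Gamma\succeq\frac{M-1}2\sum_iY_i$.

Since $\beta_{ij}\ge e^{-\sigma_j/2}$, Lemma 7 also gives
$$\tau_{M-1}\succeq\ell-\sigma_j/2\quad\text{if }\max_i|a_{ij}|\ge1.\tag{8}$$

### B.3 Step 3: The Main Inequality

We claim that, for every column $j$,
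$$\frac{2\Gamma}{M-1}\succeq\sum_i\min\{Y_i,\sigma_j\}+2(\ell-\sigma_j).\tag{9}$$

(i) Suppose that $S_{j'}\ge\ell$ for some $j'$. Then (8) gives $\tau_{M-1}\succeq\ell$. We use (7) for the later singular values. Each number $(Y_i+Y_k)/2$ is at most $(Y_1+Y_2)/2$, so
$$\frac{2\Gamma}{M-1}\succeq2\ell+\sum_{i\ge3}Y_i.$$
This implies (9).

(ii) Suppose that all $S_{j'}<\ell$ and that column $j$ is dominated. Then $Y_1=\ell$ and $\sigma_j\ge\sigma_{j_0}$. Summing (7), we obtain
$$\frac{2\Gamma}{M-1}\succeq\sum_iY_i+\ell-\max\{\sigma_j,Y_2\}=2\ell-\sigma_j+\min\{Y_2,\sigma_j\}+\sum_{i\ge3}Y_i.$$
This implies (9).

(iii) Suppose that all $S_{j'}<\ell$ and that column $j$ is not dominated. Then $S_j-4|a_{ij}|>-2$ for all $i$. Hence $Y_i\ge\sigma_j+4|a_{ij}|-2$ whenever $|a_{ij}|\ge1$, and
$$\sum_i(Y_i-\sigma_j)_+\ge\sum_i(4|a_{ij}|-4)=2(\ell-\sigma_j)-4M.$$
Now (9) follows from $2\Gamma/(M-1)\succeq\sum_iY_i$.

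Let $J$ consist of $N'=\min\{N,M-1\}$ columns with the largest $\sigma_j$, and let $\bar\sigma$ be the mean of $\sigma_j$ over $J$. We have
$$B\ge2\lambda_0\bar\sigma-\tfrac12\sum_{j\in J}\sum_i\min\{Y_i,\sigma_j\}.$$
Averaging (9) over $J$ and using $N'\le M-1$, we get
$$B+\Gamma\succeq2\lambda_0\bar\sigma+(M-1)(\ell-\bar\sigma).$$
Also $S_j=\ell-\sigma_j+(S_j-\ell)_+$ and $\sum_j\sigma_j\le N\bar\sigma$. Thus
$$\Phi\succeq2\lambda_0\bar\sigma+2\lambda_\infty(\ell-\bar\sigma)+\alpha\sum_j(S_j-\ell)_+.\tag{10}$$

### B.4 Step 4: Summation over Cells

Since $L\le2+\ell+\sum_j(S_j-\ell)_+$, Eqs. (5) and (10) give
$$V(\varepsilon)\le\ell^C\varepsilon^{2\min\{\lambda_0,\lambda_\infty\}}$$
for all $M$, $N$ and $\alpha$. This proves Case 3.

(Case 2): Here $N'=N$, so $\ell-\bar\sigma$ is the mean of the numbers $\min\{S_j,\ell\}$. As $\lambda_\infty>\lambda_0$ and $L\le2+\|a\|$, Eq. (10) gives
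$$\Phi\ge2\lambda_0\ell+\delta\|a\|-C.\tag{11}$$

Suppose that $M=N+1$. The rows satisfy a nontrivial relation $\sum z_ir_i=0$, so the unmodified functions $h_i$ satisfy $\sum z_ih_i=0$. If all $Y_i\ge4$, this contradicts (6) at a point with $x_iz_i=|z_i|$ for all $i$. Each lattice cube therefore contains only $O(\ell^{M-1})$ nonempty cells, and $V(\varepsilon)\le C\varepsilon^{2\lambda_0}\ell^{M-1}$.

Suppose that $M>N+1$. From $B\ge\frac12\sum_{i,j}(\ell-S_j-Y_i)$ and (7), we obtain
$$\Phi\ge2\lambda_0\ell+\tfrac12\sum_iY_i-C(1+\|a\|).$$
A convex combination with (11) gives $\Phi\ge2\lambda_0\ell+\delta(\|a\|+\sum_iY_i)-C$. Summing over cells gives $V(\varepsilon)\le C\varepsilon^{2\lambda_0}$.

These estimates use only the upper bound on $\psi$, so Case 2 follows for all the stated priors.

(Case 1): The hypothesis forces $M\ge3$. Put $U=\sum_j|S_j-\ell|$ and $W=1+U+Y_2$. Eq. (10) gives
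$$\Phi\succeq2\lambda_\infty\ell+\delta U.$$
We also have
$$\Phi\succeq2\lambda_\infty\ell+Y_2/2-CU.$$
Indeed, if all $|a_{ij}|<1$, this follows from $U\ge\ell-2M$ and $\Phi\ge0$. Otherwise, (8) gives $\tau_{M-1}\succeq\ell-U/2$. There are $2M-3\ge M$ pairs involving row $1$ or row $2$, so (7) gives $\tau_M\succeq Y_2/2$. Finally, $\sum_jS_j\ge N\ell-U$.

A convex combination of the two estimates gives $\Phi\succeq2\lambda_\infty\ell+\delta W$.

Next we show that $W$ controls the position of $a$. If $i\ge2$ and $|a_{ij}|\ge1$, then
$$Y_2\ge\min\{\ell,\ \ell-S_j+4|a_{ij}|\}\ge2|a_{ij}|-U.$$
So all entries outside row $1$ have absolute value at most $W$. This has three consequences.

- We have $\Delta(a,\ell/2)\le CW$.
- We have $L\le CW$. When no column is dominated, this uses $|a_{1j}|<1+\sum_{i\ge2}|a_{ij}|$.
- We have $Y_1\ge\ell-CW$. If $|a_{11}|\ge1$, this follows from the definition of $Y_1$. Otherwise $\ell\le S_1+U\le CW$.

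Hence $\Phi\ge2\lambda_\infty\ell+\delta W-C$. Moreover, at most $Cw^C$ cells meet $\{W\le w\}$, uniformly in $\varepsilon$. Summing (5) according to the integer part of $W$ gives
$$\psi\big(\mathcal E(\varepsilon)\cap\{\Delta(a,\ell/2)\ge R\}\big)\le Ce^{-\delta R}\varepsilon^{2\lambda_\infty}\qquad(R\ge0).\tag{12}$$
The case $R=0$ proves the expansion of $F(n)$.

For the posterior, note that when $\varepsilon=m/\sqrt n$, the quantities $\Delta(a,\ell/2)$ and $\Delta(a,\frac14\log n)$ differ by at most $\frac N2\log m$. By (3) and (12), the unnormalized posterior mass of $\{\Delta(a,\frac14\log n)>R_n\}$ is at most
$$Ce^{2\chi}\big(e^{-\delta R_n}n^{-\lambda_\infty}+e^{-c\sqrt n}\big).$$
By Jensen's inequality and Lemma 8, the total mass is at least $cn^{-\lambda_\infty}e^{-\xi}$, where $\xi$ is the prior average of $nK_n$ on $\mathcal E(n^{-1/2})$. On this set, $nK_n$ has mean in $[0,1/8]$ and variance at most $1/4$, so $E_n|\xi|\le1$. The ratio of the two masses tends to zero in probability. Q.E.D.

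**Proof of Theorem 4**

(1) On $[-1,1]^{MN}$ we have $\bar\sigma\ge\ell-2M$. By (5) and (10), applied with any $\alpha$, this part of $\mathcal E(\varepsilon)$ has volume at most $C\ell^M\varepsilon^{2\lambda_0}$. Since $N\ge2$, we have $2\lambda_0\ge M-1$.

By Lemmas 5 and 7, the rest of $\mathcal E(\varepsilon)$ has volume at most $C\varepsilon^{M-1}$ in each lattice cube. The suprema of $\psi$ over these cubes are summable. Thus $V(\varepsilon)\le C\ell^M\varepsilon^{M-1}$.

On the set in Lemma 8 (1) we have $\psi\ge\ell^{-C}$, so $V(\varepsilon)\ge\ell^{-C}\varepsilon^{M-1}$. Lemma 1 completes the proof.

(2) Take $\varepsilon=n^{-1/2}$. On the set in Lemma 8 (1),
$$-\log\psi\le\tfrac{MN}2\log2\pi+\tfrac N2\big((u+1)^2+1\big).$$
Insert this bound and the volume of that set into Lemma 1 (1). Q.E.D.

## Appendix C. Generic True Parameters

Assume that $1\le H<N$ and $M\ge10H2^N+\alpha N$. Put $t_h(x)=\tanh(a_h^*\cdot x)$. A *slice* is a subcube obtained by fixing the variables $x_R=(x_i)_{i\in R}$, where $|R|\le2^N$.

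A function on a cube becomes a matrix when its variables are divided into two groups. Let $\operatorname{rk}$ be the largest rank of these matrices. It is subadditive, and it does not increase under restriction or passage to a limit. Product functions $\prod_i\phi_i(x_i)$ have $\operatorname{rk}\le1$, and affine functions have $\operatorname{rk}\le2$.

**Lemma 9** *For almost every $a^*$, the following holds on every slice. If $A_1,\dots,A_H$ are affine functions of the free variables, not all zero, then $\operatorname{rk}\sum_hA_ht_h>2^N+1$.*

(Proof) Fix a slice and put $\kappa=2^N+1$. Treat the values of the $t_h$ as complex unknowns. The values for which some nonzero complex tuple $(A_h)$ gives $\operatorname{rk}\le\kappa$ form an algebraic set, because projection along a projective space is Zariski closed. By analyticity in $a^*$, it suffices to find a limit of attainable values outside this set.

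Put $m=2\kappa+5$. The bound on $M$ lets us choose $H$ disjoint blocks of $2m+3$ free variables. As our limit, let $t_h$ be the sign of the sum of the variables in block $h$.

Suppose that $\operatorname{rk}\sum A_ht_h\le\kappa$ and, say, $A_1\ne0$. Fix the variables outside block $1$ so that $A_1$ remains nonzero. Then $A_1(1+t_1)/2$ has $\operatorname{rk}\le\kappa+2$.

If two variables have different coefficients in $A_1$, subtract the restrictions of this function to their values $(1,-1)$ and $(-1,1)$. Otherwise, restrict any two variables to $(1,-1)$. In either case we obtain
$$(z_0+z_1s)\mathbf 1_{s>0},\qquad(z_0,z_1)\ne0,$$
with $\operatorname{rk}\le2\kappa+4$, where $s$ is the sum of $2m+1$ variables.

Divide these variables into groups of sizes $m$ and $m+1$, and let $u$ and $v$ count the entries $+1$ in each group. The resulting Hankel matrix vanishes for $u+v\le m$. Its first nonzero antidiagonal is $u+v=m+1$ or $u+v=m+2$. Its rank is therefore at least $m>2\kappa+4$, a contradiction. Q.E.D.

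Fix $a^*$ as in Lemma 9. Excluding a further null set, we assume that its columns remain linearly independent after any $2^N$ rows are deleted. We also assume that, for each $i$, the numbers $\sum_ha^*_{ih}\eta_h$ with $\eta\in\{1,-1\}^H$ are distinct.

We use the following consequence of the splitting theorem of Lovitz and Petrov (2023). *If $m$ nonzero product tensors sum to zero and no proper nonempty subfamily does, then their factors are all proportional in all but at most $m-2$ coordinates.*

**Lemma 10** *Every sequence of parameters with $\omega(a)\to0$ has a subsequence along which one of the following holds.*

*(a) Up to signs, $H$ columns of $a$ converge to the columns of $a^*$.*

*(b) $T_a$ converges to a map of rank at least $(H+2)(M-2^N)$.*

(Proof) Pass to a subsequence along which $\tanh(a_j\cdot x)\to g_j(x)$. The joint distributions converge to
$$P(x,y)=q(x)\prod_j\frac{1+y_jg_j(x)}2.$$
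Each nonzero $P(\cdot,y)$ is a product function, being a limit of product functions.

Divide the nonzero terms of the identity
$$\sum_yP(x,y)-\sum_\eta p(x,\eta|a^*)=0$$
into minimal vanishing subsums. Terms with different $\eta$ have nonproportional factors in all $M>2^{N+1}$ coordinates. Each subsum therefore contains at most one $\eta$, and by positivity it contains exactly one. The splitting theorem then gives a set $R$ with $|R|\le2^N$ and a map $y\mapsto\eta(y)$ such that
$$P(x,y)=\pi(y,x_R)\,p(x,\eta(y)|a^*),\qquad\sum_{y:\,\eta(y)=\eta}\pi(y,x_R)=1\quad\text{for each }\eta.$$

Fix $x_R$. The set of $y$ with $\pi(y,x_R)>0$ is the support of the product distribution $P(y|x)$, so it is a subcube. If $y_j$ is fixed on this subcube, then $g_j$ is constant on the slice. If $y_j$ is free, compare two points $y^\pm$ of the subcube that differ only in $y_j=\pm1$. On the slice,
$$2\operatorname{artanh}g_j(x)=\sum_h\big(\eta_h(y^+)-\eta_h(y^-)\big)\,a_h^*\cdot x+\text{const}.$$
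By linear independence, $\eta(y^+)-\eta(y^-)$ does not depend on the other coordinates of $y$. So $\eta$ is affine on the subcube, and it takes every value in $\{1,-1\}^H$. An affine function with values $\pm1$ is either constant or a signed coordinate. Hence $\eta_h=\pm y_{j(h)}$ for distinct indices $j(h)$.

It follows that, on each slice, $g_{j(h)}=\pm t_h$ and all other $g_j$ are constant. The indices $j(h)$ may depend on $x_R$. Let $J$ be the set of all indices that occur. If $g_j=\pm t_h$ on one slice, then the entries of $a_j$ outside $R$ converge to those of $\pm a_h^*$. Thus $j$ determines both $h$ and the sign. If $|J|=H$, we obtain (a).

Suppose that $|J|=H+1$. We claim that $g_{j'}\not\equiv0$ for some $j'\notin J$. Otherwise, all columns outside $J$ tend to zero. On a given slice, exactly one $j\in J$ has constant $g_j$. Its entries outside $R$ converge to a vector $w\ne0$, so this constant must be $\pm1$. On that slice we then have
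$$f_a-f_{a^*}=\pm\sum_{i\notin R}w_ix_i+\text{const}+o(1),$$
contrary to $\omega(a)\to0$.

Put $J'=J\cup\{j'\}$ in this case, and $J'=J$ if $|J|\ge H+2$. Suppose that $\sum_{j\in J'}A_jg_j$ is constant, where the $A_j$ are linear forms in the variables outside $R$. On each slice, $\sum_h\pm A_{j(h)}t_h$ is then affine, so Lemma 9 gives $A_{j(h)}=0$. Thus $A_j=0$ for all $j\in J$. If $j'$ is present, a slice on which $g_{j'}\ne0$ gives $A_{j'}=0$.

The functions $x_ig_j$ with $i\notin R$ and $j\in J'$ are therefore independent modulo constants, which gives (b). Q.E.D.

**Proof of Theorem 3**

Write $a=(a',a'')$, where $a'$ has $H$ columns. Let $V_0$ be the volume function for the uniform distribution, $N-H$ hidden units and a prior of type $\alpha$. Since $f_a=f_{a'}+f_{a''}$, taking $\|a'-a^*\|\le c\varepsilon$ gives
$$V(\varepsilon)\ge c\varepsilon^{MH}V_0(\varepsilon/2).\tag{13}$$
This holds for every $M$ and every $a^*$, so Lemmas 1 and 8 give the first assertion.

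Now let $M$ and $a^*$ be as above. We claim that, for some $\delta$ and $C$,
$$\|a'-a^*\|\le\delta\quad\Longrightarrow\quad\|a'-a^*\|\le C\omega(a),\tag{14}$$
uniformly in $a''$. Otherwise there is a sequence with $d=\|a'-a^*\|\to0$, $\omega(a)/d\to0$ and $(a'-a^*)/d\to v\ne0$. For suitable constants $z$ along this sequence,
$$\frac{f_{a''}-z}d\to-\sum_h(v_h\cdot x)t_h(x).$$
The functions $(e^{f_{a''}-z}-1)/d$ have the same limit, and each is a sum of $2^{N-H}+1$ product functions. This contradicts Lemma 9 and proves (14).

Consider the points of $\mathcal E(\varepsilon)$ that satisfy $\|a'-a^*\|\le\delta$ after a permutation and sign changes of the columns. By (14), they satisfy $\|a'-a^*\|\le C\varepsilon$ and $\operatorname{osc}f_{a''}\le C\varepsilon$. Their prior mass is at most $C\varepsilon^{MH}V_0(C\varepsilon)$.

For small $\varepsilon$, Lemma 10 shows that at every other point of $\mathcal E(\varepsilon)$, at least $(H+2)(M-2^N)$ singular values of $T_a$ exceed a fixed positive constant. Applying Lemma 5 on each lattice cube bounds the prior mass of these points by
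$$C\varepsilon^{(H+2)(M-2^N)}\le C\varepsilon^{MH+M+\alpha N}\le C\varepsilon^{MH}V_0(\varepsilon),$$
where the last inequality uses Lemma 8 (1).

Hence $V(\varepsilon)\le C\varepsilon^{MH}V_0(C\varepsilon)$, which matches (13). Since $M>N-H+1$, the estimates for $V_0$ in Appendices A and B, together with Lemma 1, complete the proof. Q.E.D.
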